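# Dense Stable Matrices That Cannot Be Pruned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear network may have far more links than one wishes to maintain. We ask how many links may have to remain if they are turned off gradually. All existing gains can be retuned continuously, a link that is off stays off, and the matrix must be Hurwitz throughout. We show that the worst case for matrices of order $n$ is $\Theta(n^2)$. One can always reach at most $n(n+1)/2$ non-zero entries, but some Hurwitz matrices cannot be brought below a constant multiple of $n^2$. This happens even though their sparse matrix space contains a Hurwitz matrix, with other signs, that has $O(n)$ non-zero entries. We also prove that the largest number of non-zero entries in a minimally potentially stable sign pattern of order $n$ is $\Theta(n^2)$.

*Keywords*: Stability; Sparse matrix spaces; Sign patterns; Network control; Hamiltonian decompositions

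## 1 Introduction

The links of a networked system are costly, and one would like to keep only those that stability requires. Belabbas [1] approached this problem through *sparse matrix spaces*, the vector spaces of matrices with prescribed zeros. He related the existence of a Hurwitz matrix in such a space to the Hamiltonian subgraphs of an associated graph. He also introduced *minimally stable* spaces, in which every link is needed, and showed that their least dimension is $n$. The graphical conditions of [1] have since been examined further in [2, 10].

Knowing that a sparser stable matrix exists does not tell the operator of a running network how to get there. We therefore ask: *if links are turned off gradually, without ever losing stability, how dense can the network be when no further link can be removed?* Stability depends only on the $n$ coefficients of the characteristic polynomial, which suggests an answer linear in $n$. We show that the answer is quadratic.

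Gradual changes preserve signs, so the question is tied to *minimally potentially stable* sign patterns [4, 6]. Work on their size has concentrated on the sparsest irreducible ones. There are examples with at most $2n-1-\lfloor n/3\rfloor$ non-zero entries for $n\ge7$, and the minimum is known for $n\le 7$ [4, 5]. We determine the order of the maximum. We know of no earlier family with a superlinear number of non-zero entries.

Sparse controllers are often sought by continuation from dense ones [8]. Feng and Lavaei [3] found an obstacle to local methods: the stabilizing decentralized controllers of a fixed plant can form exponentially many connected components. There, the entries of the plant are constants that one may choose to create the obstruction. Here every non-zero entry can move, so stability itself must enforce every constant we use. To achieve this we encode arithmetic in a sign pattern, an idea familiar from universality theorems such as Mnëv's [9]. We also use classical pole placement and Lin's theorem on structural controllability [7].

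Section 2 fixes the notation and states the results. Section 3 exhibits a graph on which $O(n)$ spectral inequalities force a non-negative matrix to be dense. Section 4 converts these inequalities into sign conditions on a power series, and Section 5 converts the sign conditions into stability. Section 6 contains the upper bound and the consequences for minimal patterns.

## 2 Preliminaries and summary of results

A real square matrix is *stable*, or *Hurwitz*, if all its eigenvalues have negative real part. We write $\operatorname{nz}(A)$ for the number of non-zero entries of $A$. We write $\Sigma(A)$ for the sparse matrix space of all matrices that vanish wherever $A$ does. The notation $A'\preceq A$ means that each entry of $A'$ is zero or has the sign of the corresponding entry of $A$.

### 2.1 Pruning and sign patterns

**Definition 1.** A *pruning* of a stable matrix $A$ is a continuous path of stable matrices $A(t)$, $0\le t\le1$, with $A(0)=A$, along which an entry that is zero at some time remains zero afterwards. The matrix $A$ is *locked* if no path of stable matrices in $\Sigma(A)$ joins it to a matrix with fewer non-zero entries.

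Every pruning satisfies $A(1)\preceq A$. For example, let
$$A=\begin{bmatrix}1&2\\-2&-2\end{bmatrix}.$$
The upper left entry can be lowered to zero. The other three entries are non-zero in every stable $A'\preceq A$, as the trace and determinant show. Thus pruning stops at three entries, although $\Sigma(A)$ contains $-I$.

The following upper bound is an elementary consequence of Lyapunov's theorem.

**Theorem 1.** *Every stable matrix of order $n$ can be pruned to one with at most $n(n+1)/2$ non-zero entries.*

Our main result is that this bound is sharp up to a constant factor, even inside spaces that contain very sparse stable matrices.

**Theorem 2.** *There are constants $c_1,c_2>0$ such that, for every $n$, some stable matrix $A$ of order $n$ has the following properties.*

1. *Every stable $A'\preceq A$ satisfies $\operatorname{nz}(A')\ge c_1n^2$. In particular, so does the end point of every pruning of $A$.*
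2. *The space $\Sigma(A)$ contains a stable matrix with at most $c_2n$ non-zero entries.*

A *sign pattern* is a matrix with entries in $\{+,-,0\}$. It is *potentially stable* if it is the pattern of a stable matrix. It is *minimally* potentially stable if, in addition, replacing any non-empty set of its non-zero entries by zeros destroys this property.

**Theorem 3.** *For every $n$, both of the following numbers lie between $c_1n^2$ and $n(n+1)/2$:*

1. *the largest number of non-zero entries in a minimally potentially stable sign pattern of order $n$;*
2. *the largest number of non-zero entries in a locked matrix of order $n$.*

The lower bounds require that signs be kept or that gains move continuously. They do not determine the largest dimension of a minimally stable space in the sense of [1], where signs may jump. For that quantity we obtain only the upper bound $n(n+1)/2$.

### 2.2 Cycles and power series

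The coefficient of $z^k$ in a power series $F$ is denoted by $F_k$. An entry $b_{ij}$ of a matrix $B$ is the *weight* of the edge $i\to j$. The weight of a walk or of a subgraph is the product of the weights of its edges.

A *$k$-family* is a set of vertex-disjoint cycles covering exactly $k$ vertices. In the terminology of [1], it is a Hamiltonian decomposition of a Hamiltonian $k$-subgraph. We use the standard expansions
$$\det(I-zB)=\sum_{k}z^k\sum_{k\text{-families }\mathcal F}(-1)^{\#\text{cycles of }\mathcal F}\,\operatorname{weight}(\mathcal F),\tag{1}$$
$$\frac1{\det(I-zB)}=\exp\sum_{k\ge1}\frac{\operatorname{tr}B^k}{k}\,z^k .\tag{2}$$
Suppose that all closed walks of length at most $K$ have non-negative weight. Then, for $k\le K$, the coefficient of $z^k$ in (2) is non-negative and is at least the weight of any cycle of length $k$.

If $A$ is stable and has order $n$, then the coefficients of $1,z,\dots,z^n$ in $\det(I-zA)$ are positive.

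Throughout Sections 3–5, $m$ is a sufficiently large integer with $m\equiv1\pmod4$. All implied constants are absolute.

## 3 A graph whose spectrum forces density

### 3.1 The graph and its Hamiltonian subgraphs

Put $L=4m$ and $N=6m$. The graph $\Gamma$ has $N$ vertices: the residues modulo $L$, and vertices $v_j,v_j'$ for $1\le j\le m$. Its edges form the following pieces, each of which is assigned a *cost*.

| Piece | Edges | Cost |
|---|---|---|
| the ring | $t\to t+1$ for $t\in\mathbb Z/L$ | $0$ |
| chord $(i,j)$, for $i,j\ge1$ and $i+j\le m+1$ | $i\to-j$ | $m^4+(i+j)^2$ |
| bridge $j$, for $1\le j\le m$ | $-j-1\to v_j\to j+1$ | $m^4$ |
| digon $j$, for $1\le j\le m$ | $v_j\to v_j'\to v_j$ | $m^6$ |

Together with an arc of the ring, chord $(i,j)$ forms a cycle of length $i+j+1\le m+2$. Likewise, bridge $j$ forms a cycle of length $L-2j\ge2m$. The digons are the only cycles of length at most two.

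The cost of a family is the total cost of its chords, bridges and digons. Let
$$\gamma_k=2km^4+k(k+1)^2 .$$

**Lemma 1.** *The only $N$-family of $\Gamma$ consists of the ring and the $m$ digons.*

*For $1\le k\le m$, exactly one $(L+k)$-family has cost $\gamma_k$, and all others have cost at least $\gamma_k+1$. The cheapest family has $\lceil k/2\rceil+1$ cycles and contains all $k$ chords with $i+j=k+1$.*

*Proof.* Covering the vertices $v_j'$ requires all the digons, which excludes the bridges. Every remaining cycle passes through $0$, and a cycle that uses a chord skips some ring vertex. This proves the first claim.

Now consider an $(L+k)$-family. If it contains a digon, its cost is at least $m^6\ge\gamma_k+1$. Otherwise, let it have $s$ bridges and $d$ chords. Counting vertices gives $s\ge k$. The set $\{1,\dots,2m\}$ is entered only by the bridges and one ring edge, and is left only by the chords and one ring edge. Hence $d\ge s-1$. If $s>k$, the cost is at least $(2k+1)m^4\ge\gamma_k+1$.

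If $s=k$, every ring vertex is covered. For $1\le i\le m$, a chord leaves $i$ exactly when the edge $i\to i+1$ is absent, that is, exactly when bridge $i$ is used. In the same way, a chord enters $-j$ exactly when bridge $j$ is used. The chords are therefore $(i,\pi(i))$ for a permutation $\pi$ of the set $I$ of bridges used, and the pair $(I,\pi)$ determines the family. By the Cauchy–Schwarz inequality,
$$\sum_{i\in I}(i+\pi(i))^2\ \ge\ \frac1k\Big(2\sum_{i\in I}i\Big)^2\ \ge\ k(k+1)^2 .$$
Equality holds exactly when $I=\{1,\dots,k\}$ and $\pi(i)=k+1-i$.

This choice does give a family. It contains the paths
$$i\to-(k+1-i)\to v_{k-i}\to k+1-i\quad(1\le i<k),\qquad k\to-1\to0\to1,$$
which form $\lceil k/2\rceil$ cycles. Bridge $k$ forms one more cycle with the rest of the ring. ∎

### 3.2 Inequalities that require many chords

Let $\Lambda=2^{m^2}$ and $q=2^{-m^5}$. For $1\le k\le 2N$, define
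$$u_k=\begin{cases}\Lambda q^{m^6}&k=2,\\ \Lambda q^{m^4+(k-1)^2}&3\le k\le m+2,\\ \Lambda q^{m^4}&m+2<k<L,\\ 1&\text{otherwise.}\end{cases}$$
Let $\mathcal L=\{N\}\cup\{L+k:\ 1\le k\le m,\ k\equiv1 \bmod 4\}$, and for these indices put
$$l_N=q^{m^7}/\Lambda,\qquad l_{L+k}=q^{\gamma_k}/\Lambda .$$
All the $u_k$ and $l_k$ lie in $[2^{-2m^{12}},1]$.

**Lemma 2.** *For a non-negative matrix $B$ supported on $\Gamma$, write $D=\det(I-zB)$ and $R=1/D$.*

1. *There is such a matrix $B^*$, with distinct eigenvalues, for which $0\le R_k\le u_k$ and $D_k\le1$ for $1\le k\le2N$, and $D_k\ge l_k$ for $k\in\mathcal L$.*
2. *If $R_k\le2u_k$ for $1\le k\le N$ and $D_k\ge l_k/2$ for $k\in\mathcal L$, then at least $m^2/8$ chords have non-zero weight.*

*Proof.* **1.** Give each ring edge weight $1/2$, and each other piece total weight $q^{\text{cost}}$. A family of cost $\gamma$ then has weight between $2^{-L}q^\gamma$ and $q^\gamma$.

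Since $R=\sum_j(1-D)^j$, the coefficient $R_k$ is a signed sum over lists of non-empty families with $k$ vertices in total. For $k\le 2N$, the number of terms in $R_k$ or $D_k$ is at most $(2N^2)^{2N}<\Lambda$.

We have $R_1=0$, and only digons contribute to $R_2$. For $3\le k<L$, a term of $R_k$ either has cost at least $2m^4$, or is a single cycle formed by one chord or bridge and an arc of the ring. In both cases its weight is at most $u_k/\Lambda$. For every $1\le k\le 2N$, at most one term of $R_k$ or $D_k$ has cost zero, so $|R_k|,|D_k|\le\frac12+\Lambda q<1$. This gives the upper bounds, with strict inequality.

When $k\equiv1\pmod 4$, the cheapest family in Lemma 1 has an even number of cycles. Hence
$$D_{L+k}\ge2^{-L}q^{\gamma_k}-\Lambda q^{\gamma_k+1}>l_{L+k}.$$
Since $m+1$ is even, we also have $D_N=2^{-L}q^{m^7}>l_N$.

Some matrix supported on $\Gamma$ has distinct eigenvalues: use only the ring and the digons, with generic weights. The discriminant of the characteristic polynomial is thus not identically zero. A small perturbation of our positive weights gives distinct eigenvalues and preserves the strict inequalities. Finally, $R_k\ge0$ by (2).

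**2.** By (2), every cycle of length $k$ has weight at most $2u_k$. In particular, the weight $\rho$ of the ring is at most $2$. By Lemma 1,
$$\rho\,(2\Lambda q^{m^6})^m\ge D_N\ge q^{m^7}/(2\Lambda),$$
so $\rho\ge(2\Lambda)^{-m-1}$.

Conjugate $B$ by a positive diagonal matrix so that every ring edge has weight $\rho^{1/L}$. Any set of ring edges now has weight between $(2\Lambda)^{-m-1}$ and $2$. Closing a chord or bridge with its arc of the ring shows that its weight is at most $(2\Lambda)^{m+2}q^{\text{cost}}$. Digons satisfy the same bound. A family contains at most $N$ of these pieces, so a family of cost $\gamma$ has weight at most $2^{O(m^4)}q^\gamma$.

Let $k\le m$ with $k\equiv1\pmod4$. If some chord with $i+j=k+1$ had weight zero, Lemma 1 would give
$$D_{L+k}\le2^{O(m^4)}q^{\gamma_k+1}<l_{L+k}/2 .$$
Thus at least $1+5+\dots+m\ge m^2/8$ chords are non-zero. ∎

### 3.3 Reading the inequalities from a transfer function

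We will have access to a transfer function of $B$, but not to $D$ itself. The next lemma recovers $D$. For a polynomial, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients.

**Lemma 3.** *Let $D,P,Q$ be real polynomials of degree at most $N$ with constant term $1$. Put $Y=Q/D$ and $\varepsilon=2^{-m^{14}}$. Suppose that*
$$|Y_k|\le2\ \ (k\le N),\qquad |(PY)_k|\le\varepsilon\ \ (1\le k\le2N),\qquad P_N\ge2^{-3m^{12}}.$$
*Then $|D_k-P_k|$ and $|(1/D)_k-Y_k|$ are at most $2^{-m^{13}}$ for $k\le N$.*

*Proof.* The inequalities $|P_k|\le\varepsilon+2\sum_{j<k}|P_j|$ give $\|P\|\le4^N$. The polynomial $PQ-D=D(PY-1)$ has degree at most $2N$. Hence
$$\|PQ-D\|\le\omega:=2N\varepsilon\|D\| .$$
For $1\le j\le N$, its coefficient of $z^{N+j}$ gives
$$P_N|Q_j|\le\omega+\|P\|\sum_{i>j}|Q_i|.$$
Descending induction on $j$ yields $\|Q-1\|\le2^{O(m^{13})}\omega$. Consequently,
$$\|D-P\|\le\omega+\|P\|\,\|Q-1\|\le2^{O(m^{13})}\varepsilon\|D\|.$$
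It follows that $\|D\|\le2\|P\|$, so both $\|D-P\|$ and $\|Q-1\|$ are at most $2^{O(m^{13})}\varepsilon$. To finish, use $Y-1/D=(Q-1)/D$ and the bound $|(1/D)_k|\le\|D\|^k\le2^{O(m^2)}$ for $k\le N$. ∎

Consider the series
$$Y=y_0+z\,\xi^{\mathsf T}(I-zB)^{-1}\zeta,\qquad H(z)=\big(Y(z^4)+\kappa z\big)\big(P(z^4)+\kappa'z^2\big).\tag{3}$$
Here $B\ge0$ is supported on $\Gamma$, $\xi,\zeta\in\mathbb R^N$, $\deg P\le N$, and $y_0,\kappa,\kappa'\ge0$. The coefficients of $H$ satisfy
$$H_{4k}=(PY)_k,\qquad H_{4k+1}=\kappa P_k,\qquad H_{4k+2}=\kappa'Y_k .$$
We impose the conditions
$$\begin{aligned}&H_0=H_1=H_2=1,&&H_{4k}=0\quad(1\le k\le2N),\\ &l_k\le H_{4k+1}\le1\quad(k\in\mathcal L),\qquad&&0\le H_{4k+2}\le u_k\quad(1\le k\le N),\\ &H_i\le1\quad\text{for all other }i\le8N.\end{aligned}\tag{4}$$

These conditions can be met. Take $B=B^*$, $P=D$ and $y_0=\kappa=\kappa'=1$. Since $B^*$ has distinct eigenvalues, its transpose has a cyclic vector $\xi$. The map $\zeta\mapsto D\,\xi^{\mathsf T}(I-zB^*)^{-1}\zeta$ is then a bijection onto the polynomials of degree less than $N$. We may therefore choose $\zeta$ so that $Y=1/D$, and Lemma 2 gives (4).

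From now on, the entries of $\xi,\zeta$ and the coefficients of $P$ are required to be zero or to have the signs they have in this solution.

**Proposition 1.** *If each condition in (4) holds up to an additive error of $2^{-m^{15}}$, then $B$ has at least $m^2/8$ non-zero chords.*

*Proof.* The numbers $P_0$ and $Y_0$ are non-zero because $H_0\ne0$. Put $\tilde P=P/P_0$ and $\tilde Y=Y/Y_0$. The coefficients of $\tilde P\tilde Y$, $\tilde P$ and $\tilde Y$ are $H_{4k}/H_0$, $H_{4k+1}/H_1$ and $H_{4k+2}/H_2$, respectively. They satisfy the corresponding conditions in (4) up to $3\cdot2^{-m^{15}}$.

Moreover, $D\tilde Y$ is a polynomial of degree at most $N$ with constant term $1$. Lemma 3 therefore applies. Since all $u_k,l_k$ are at least $2^{-2m^{12}}$, it gives the hypotheses of part 2 of Lemma 2. ∎

## 4 Circuits with positive coefficients

A *signed polynomial* is a polynomial whose coefficients are independent parameters, each constrained to be non-negative, non-positive, or zero. We use three kinds of *blocks*:

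- a signed polynomial of degree $O(m)$;
- the series $z\,\xi^{\mathsf T}(I-zB)^{-1}\zeta$ from (3);
- a *bank* $\displaystyle\sum_\nu\frac{\alpha_\nu(z)\beta_\nu(z)}{1-d_\nu z^\ell}$, where $\alpha_\nu,\beta_\nu$ are signed polynomials and the $d_\nu\ge0$ are parameters.

The summands of a bank are its *cells*. The degrees, the number of coefficients not constrained to be zero, and $\ell$ times the number of cells must all be $O(m)$. To *read* cell $\nu$ at position $k$ means to allow a term $z^k$ in $\beta_\nu$.

A *circuit* is an expression formed from blocks by a bounded number of the following operations: sums, products, multiplications by $\pm z^j$ with $j=O(m)$, and substitutions $z\mapsto z^M$ with $M=O(1)$. Each block occurs once and has its own parameters. For example, $H$ is a circuit.

This section proves the following statement.

**Proposition 2.** *There are a circuit $G$, containing the block with $B$ exactly once, and a set $\mathcal K$ of non-negative integers with $\max\mathcal K=O(m)$, such that the system*
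$$G_k>0\qquad(k\in\mathcal K)\tag{5}$$
*has a solution, and every solution has at least $m^2/8$ non-zero chords.*

### 4.1 Arithmetic in the coefficients

We first replace (4) by conditions whose only constant is $1$.

**Lemma 4.** *There are $T=O(m)$ and signed polynomials $\alpha_\nu,\beta_\nu$, with non-negative coefficients and within the size limits of a bank, such that*
$$\Psi(z)=\sum_\nu\alpha_\nu(z)\beta_\nu(z)+z^{T+1}H(z^2)$$
*has the following properties, where $S=T+16N+1$.*

1. *If (4) holds, the $\alpha_\nu,\beta_\nu$ can be chosen so that $\Psi_k=1$ for $0\le k\le S$.*
2. *If $|\Psi_k-1|\le\delta:=2^{-m^{16}}$ for $0\le k\le S$, then (4) holds up to an error of $2^{-m^{15}}$.*

*Proof.* **A program for (4).** We use a variable $\mathbf 1$ of value one, and *gates* of the form $w=(1-x)y$. The gate $h=(1-h)\mathbf 1$ defines $h=1/2$. Every other gate defines a new variable from earlier or free ones. A complement $1-x$ takes one gate, and a product takes two.

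All the $u_k$ and $l_k$ can be computed with $O(m)$ gates. Indeed, on each of a bounded number of ranges of $k$ they have the form $2^{-p(k)}$, where $p$ is a polynomial of degree at most three. The values and forward differences of $p$ are non-negative integers of size $m^{O(1)}$. The corresponding powers of $1/2$ at the start of a range take $O(\log m)$ products, by repeated squaring. Each increment of $k$ then takes at most three products.

For $0\le i\le8N$, define an output $o_i$ so that $1-o_i$ ranges over the set that (4) allows for $H_i$. In the table, $g\in[0,1]$ is a new free variable each time.

| Allowed set | $o_i$ |
|---|---|
| $\{1\}$ | $(1-\mathbf 1)\mathbf 1$ |
| $\{0\}$ | $\mathbf 1$ |
| $[l_k,1]$ | $(1-g)(1-l_k)$ |
| $[0,u_k]$ | $1-(1-g)u_k$ |
| $(-\infty,1]$ | a new non-negative variable, used in no gate |

Each free variable $g$ occurs in the role of $x$ in a gate. The whole program has $O(m)$ gates.

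**The cells.** Give each variable a cell whose polynomial $\alpha_\nu$ has terms in degrees $0$ and $1$. Add a cell $\theta$ with terms in degrees $0$ and $2$. Read the cells as follows.

- Read $\theta$ at positions $0$ and $1$, and read $\mathbf 1$ at position $4$.
- Starting from position $6$, give each gate $w=(1-x)y$ its own five consecutive positions $k,\dots,k+4$. Read $x,y,\theta,w$ at $k,k+1,k+2,k+3$, respectively.
- Let $T$ be the next unused position, and read $o_i$ at $T+2i$.

Every cell is read at some position to which no other term contributes. Under the hypothesis of part 2, each $\alpha_\nu$ therefore has a positive constant term. Rescaling $\alpha_\nu$ and $\beta_\nu$, we write these polynomials as $1+xz$ and $1+\theta z^2$, and we identify each variable with the coefficient so obtained.

The first six coefficients of $\Psi$ have the form
$$t,\quad t',\quad t\theta,\quad t'\theta,\quad t'',\quad t''\mathbf 1.$$
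The five coefficients belonging to a gate are
$$t_1,\qquad t_1x+t_2,\qquad t_2y+t_3,\qquad t_4,\qquad t_3\theta+t_4w .\tag{6}$$
The two coefficients belonging to output $i$ are $t$ and $t\,o_i+H_i$. In each of these groups, the $t$'s are new non-negative coefficients of the $\beta_\nu$.

**Part 1.** Run the program with $o_i=1-H_i$, and take $\theta=1$. In (6), put $t_2=1-x$ and $t_3=1-w$. Set all other $t$'s equal to $1$.

**Part 2.** The first six coefficients show that $\theta$ and $\mathbf 1$ equal $1+O(\delta)$. All terms in (6) are non-negative, so every variable occurring in a gate is at most $1+O(\delta)$. Solving (6) from left to right gives
$$w=(1-x)y+O(\delta).$$
In particular, $h=1/2+O(\delta)$.

Compare these values with an exact run of the program in which each $g$ is replaced by $\min(g,1)$. The error bound grows by at most a constant factor per gate, so every error is at most $2^{O(m)}\delta$. The output coefficients now give (4) up to $2^{O(m)}\delta\le2^{-m^{15}}$. ∎

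### 4.2 Forcing a small ratio

We next obtain the precision $\delta$ from sign conditions alone. Consider the signed polynomials
$$\phi=\phi_0-\phi_2z^2,\qquad \psi=\psi_0-\psi_1z,$$
where $\phi_0,\phi_2,\psi_0,\psi_1$ denote non-negative parameters.

**Lemma 5.** *There are $\ell=O(\log m)$, a bank $E$, and signed polynomials $E',E''$ with the following properties.*

1. *Suppose that $\phi_0>0$ and that the first $\ell$ coefficients of $E+E'\phi+E''\psi$ are positive. Then $\psi_0>0$, and the ratios $a=\psi_1/\psi_0$ and $x=\phi_2/\phi_0$ satisfy $0<a<2^{-m^{17}}\sqrt x$.*
2. *If $\phi=1-z^2$ and $\psi=1-az$ with $a>0$ sufficiently small, these $\ell$ coefficients can be made positive.*

*Proof.* Consider the following expressions, in which the $t_i$ and $p,r,s,w$ are non-negative.

| Expression | Inequality |
|---|---|
| $t_1(1-pz-sz^2)+t_2z(1-rz)-t_3(1-wz^2)$ | $w>s+pr$ |
| $-t_1(1-pz)-t_2z(1-rz)+t_3(1-wz^2)$ | $pr>w$ |
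| $t_1(1-rz)-t_2(1-pz-sz^2)$ | $p>r$ |
| $t_1(1-wz^2)-t_2(1-pz-sz^2)$ | $s>w$ |

If the three coefficients of an expression are positive, its inequality holds. For instance, the coefficients in the first row are $t_1-t_3$, $t_2-t_1p$ and $t_3w-t_1s-t_2r$. Conversely, if $p,r,s,w$ are positive and the inequality holds, suitable $t_i$ make the three coefficients positive. In the first row this is also true when $s=0$.

Let $J$ be the least integer with $2^J\ge2m^{17}$, and consider the system
$$\begin{gathered}w>a^2,\qquad s>w,\qquad p>a,\qquad w_0>s+pa,\\ y_ja>w_{j-1},\qquad w_j>y_j^2\qquad(1\le j\le J),\end{gathered}\tag{7}$$
where $w_J$ stands for $x$. Each of these $2J+4$ inequalities is an instance of a row of the table. Put $\ell=3(2J+4)$.

The bank $E$ has denominators $1-d_\nu z^\ell$, which do not affect its first $\ell$ coefficients. Its polynomials $\alpha_\nu$ have the sign patterns of
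$$1-wz^2,\qquad1-pz-sz^2,\qquad1-y_jz\ \ (1\le j\le J),\qquad1-w_jz^2\ \ (0\le j<J).$$
The polynomials $\psi$ and $\phi$ play the roles of $1-az$ and $1-xz^2$, and they are read by $E''$ and $E'$. Give each inequality of (7) its own three consecutive positions, and read the polynomials there with the signs and shifts shown in the table. Since $\ell$ times the number of cells is $O(\log^2m)$, the size limits hold.

Each of these polynomials other than $\phi$ is read somewhere with a plus sign. There, its constant term supplies the only possible positive contribution to a coefficient. Under the hypothesis of part 1, all constant terms are thus positive and can be normalized to $1$, and (7) follows. It gives $a>0$, $w_0>2a^2$ and
$$w_j/a^2>(w_{j-1}/a^2)^2.$$
Hence $x>2^{2^J}a^2$, which proves part 1.

For part 2, solve (7) with $a=1$ by choosing the unknowns successively large. Then multiply $a,p,y_j$ by a small positive number and $w,s,w_j$ by its square, and finally raise $w_J$ to $1$. ∎

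### 4.3 Assembling the circuit

*Proof of Proposition 2.* With the notation of Lemma 4, put
$$\Phi(z)=\sum_\nu\frac{\alpha_\nu(z^2)\beta_\nu(z^2)}{1-d_\nu z}+z^{2T+2}H(z^4),\qquad \Delta'(z)=\frac{\sigma z}{1-dz},$$
where $d_\nu,\sigma,d\ge0$. The series $\Delta'$ is a bank with one cell. We have $\Phi=\Psi(z^2)+\Delta$, where
$$\Delta=\sum_\nu\alpha_\nu(z^2)\beta_\nu(z^2)\frac{d_\nu z}{1-d_\nu z}.$$
With one more parameter $\mu\ge0$, define
$$G(z)=\Big[\big(\Phi(z^5)+z^3E'(z^5)\big)\phi(z^5)+\Delta'(z^5)-z^2E''(z^5)\Big]\big(\mu-z\psi(z^5)\big)+z^3E(z^5).$$
Each block occurs once, so $G$ is a circuit. Writing $W=\phi\Phi+\Delta'$, we find
$$G_{5k}=\mu W_k,\qquad G_{5k+1}=\psi_1W_{k-1}-\psi_0W_k,\qquad G_{5k+3}=(E+\mu E'\phi+E''\psi)_k .$$
Let
$$\mathcal K=\{5k:0\le k\le2S+1\}\cup\{5k+1:1\le k\le2S+1\}\cup\{5k+3:0\le k<\ell\}.$$

**A solution exists.** Take a solution of (4) and apply part 1 of Lemma 4. Put $d_\nu=0$, $\mu=1$, $\phi=1-z^2$, $\psi=1-az$ and $\sigma=d=a/2$. Then $W_k=(a/2)^k$ for $k\le2S+1$, which gives the first two groups of inequalities. For small $a>0$, Lemma 5 gives the third.

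**Every solution is dense.** Assume (5). From $G_0>0$ we get $\mu,\phi_0,\Phi_0>0$, so part 1 of Lemma 5 applies. Rescale $\phi$, $\Phi$ and $\Delta'$ by positive constants, and replace $z$ by $z/\sqrt x$. This preserves the form and sign constraints of all these series, and it only multiplies $B$ by a positive number. We may thus assume that
$$\phi=1-z^2,\qquad W_0=1,\qquad 0<W_k<a^k\quad(1\le k\le2S+1),\qquad a<2^{-m^{17}}.$$
Since $\Phi=(W-\Delta')/(1-z^2)$,
$$\Phi_k=\sum_{j\le k,\ j\equiv k\ (\mathrm{mod}\ 2)}(W_j-\Delta'_j).\tag{8}$$

The coefficients of $\Delta$ and $\Delta'$ are non-negative. For odd $k\le 2S+1$ we have $\Phi_k=\Delta_k$, so (8) gives $\Delta_k+\Delta'_k\le2a$.

The series $\Delta+\Delta'$ is a sum of terms $tz^j/(1-rz)$ with $j$ odd and $t,r\ge0$. In such a term, each coefficient of even degree is zero or is the geometric mean of its two neighbours. It is therefore at most their average. Hence $\Delta_k+\Delta'_k\le2a$ for all $k\le2S+1$.

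Applying (8) to $\Psi_k=\Phi_{2k}-\Delta_{2k}$, we obtain
$$|\Psi_k-1|\le2(S+1)a\le2^{-m^{16}}\qquad(0\le k\le S).$$
Lemma 4 and Proposition 1 complete the proof. ∎

## 5 From circuits to stable matrices

### 5.1 The graph of a circuit

A *network* is a digraph with a sign on each edge and two distinguished vertices: a *source* with no incoming edge, and a *target* with no outgoing edge. No edge joins these two directly. The other vertices are *inner*. A *weighting* assigns to each edge either zero or a number of the prescribed sign. Its *series* is the sum of $\operatorname{weight}\cdot z^{\text{length}}$ over all walks from the source to the target.

**Lemma 6.** *There are a network and an integer $e=O(m)$ such that the series of its weightings are exactly the series $z^eG$, as the parameters of $G$ vary. Each chord of $\Gamma$ is represented by one edge, and a weighting that vanishes on this edge yields parameters in which the chord is zero. Moreover:*

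1. *there are $O(m)$ vertices, and $O(m)$ edges other than chords;*
2. *every edge lying on a cycle is positive;*
3. *without using chords, every vertex can be reached from the source, and the inner vertices can be partitioned into cycles and $O(1)$ paths.*

*Proof.* All edges below are positive unless stated otherwise. We first represent the blocks, up to a fixed power of $z$.

- For a signed polynomial, take a path $\text{source}\to x_0\to x_1\to\cdots$. Join $x_i$ to the target, with the appropriate sign, whenever the coefficient of $z^i$ may be non-zero.
- For a bank, take such a path together with a path $\cdots\to x'_1\to x'_0\to\text{target}$, each as long as the degrees require. For each cell, add a cycle of length $\ell$ with a marked vertex $\nu$. Add edges $x_i\to\nu$ and $\nu\to x'_j$ according to the signs in $\alpha_\nu$ and $\beta_\nu$.
- For the block containing $B$, join the source to $\Gamma$ according to $\xi$, and join $\Gamma$ to the target according to $\zeta$.

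The weights along the paths are non-negative and can be absorbed into the coefficients. Without its chords, $\Gamma$ is still strongly connected and is covered by the ring and the digons. All the assertions thus hold for blocks.

For a product, identify the target of the first network with the source of the second. For a sum, append a path to equalize the powers of $z$, and then identify the two sources and the two targets. Multiplication by $\pm z^j$ is a product with a one-term polynomial. Any non-negative factors introduced in these steps can be absorbed into parameters other than $B$.

For the substitution $z\mapsto z^M$, replace each inner vertex by a path on $M$ vertices. Attach the incoming edges to its first vertex and the outgoing edges to its last. The weight of this path can be absorbed into the outgoing edges, and a series $F(z)$ becomes $z^{1-M}F(z^M)$.

Only boundedly many operations are performed, so all the assertions persist. ∎

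### 5.2 Closing the loop

We use the following case of Lin's theorem [7]. Let $U$ be the matrix of weights between the inner vertices of a network, and let $b$ be the vector of weights on the edges leaving the source. Suppose that every inner vertex can be reached from the source, and that the inner vertices are covered by disjoint cycles. Then, for all weights outside a proper algebraic subset, the vectors $b,U^{\mathsf T}b,(U^{\mathsf T})^2b,\dots$ span the whole space.

*Proof of Theorem 2.* Take the network of Lemma 6. Replace $G$ by $z^eG$ and $\mathcal K$ by $\mathcal K+e$, and let $K=\max\mathcal K\ge2$.

Close each of the $O(1)$ paths in the partition into a cycle, using positive edges through $K$ new vertices. No walk from source to target of length at most $K$ meets a new vertex, and neither does any closed walk of that length. Hence the series is unchanged modulo $z^{K+1}$, and closed walks of length at most $K$ have non-negative weight. The enlarged network has $n_0=O(m)$ inner vertices and satisfies the hypotheses of Lin's theorem, with or without its chords.

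**The matrix.** Perturb a weighting that solves (5) so that all weights are non-zero, (5) still holds, and the conclusion of Lin's theorem applies. Let $c$ be the vector of weights on the edges entering the target. From here on, $G$ denotes the series of the enlarged network:
$$G=z^2b^{\mathsf T}(I-zU)^{-1}c,\qquad D_U=\det(I-zU).$$
Remove the source and the target. Add a path $y_K\to\dots\to y_1$ with unit weights, and add the following edges, where $u$ ranges over the inner vertices and $1\le k\le K$.

| Edge | $y_1\to u$ | $u\to y_1$ | $y_1\to y_k$ | $u\to y_K$ |
|---|---|---|---|---|
| Weight | $b_u$ | $-\lambda c_u$ | $f_k$ | $g_u$ |

Call the resulting matrix $A$. It has order $n=n_0+K=O(m)$. Put $f=\sum_{k=1}^Kf_kz^k$. Taking the Schur complement at $y_1$, which amounts to summing over walks that return to $y_1$ for the first time, gives
$$\frac{\det(I-zA)}{D_U}=1-f+\lambda G-z^{K+1}b^{\mathsf T}(I-zU)^{-1}g .\tag{9}$$

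Choose $f$ so that
$$f\equiv1+\lambda G-\frac{(1+z)^n}{D_U}\pmod{z^{K+1}}.$$
Then $D_U(1-f+\lambda G)-(1+z)^n$ is a polynomial of degree at most $n$ that is divisible by $z^{K+1}$. The quotient has degree less than $n_0$. By the spanning property, the map $g\mapsto D_U\,b^{\mathsf T}(I-zU)^{-1}g$ is a bijection onto the polynomials of degree less than $n_0$. We can therefore choose $g$ so that $\det(I-zA)=(1+z)^n$, and then $A$ is stable.

Take $\lambda>0$ so large that $f_k>0$ for all $k\in\mathcal K$, which is possible by (5). Finally, perturb any zero values among the $f_k$ and $g_u$ to non-zero ones, keeping $A$ stable.

**Property 1.** Let $A'\preceq A$ be stable. Its entries define a weighting of the network, in which the edges into the target receive the negatives of the weights of the edges $u\to y_1$. Let $G'$ be the series of this weighting and $U'$ its inner matrix. As in (9),
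$$\frac{\det(I-zA')}{\det(I-zU')}\equiv1-f'+G'\pmod{z^{K+1}}.$$
Here $f'_k$ is the weight of the cycle $y_1\to y_k\to\dots\to y_1$, so $f'_k\ge0$ for $k\in\mathcal K$.

The numerator has positive coefficients because $A'$ is stable. By (2), the series $1/\det(I-zU')$ has constant term $1$ and non-negative coefficients up to degree $K$. The left side therefore has positive coefficients up to degree $K$, and
$$G'_k>f'_k\ge0\qquad(k\in\mathcal K).$$
Lemma 6 and Proposition 2 give $\operatorname{nz}(A')\ge m^2/8$.

**Property 2.** Delete the chords, choose the other weights of the network generically, and repeat the choice of $f$ and $g$ with $\lambda=1$, without regard to signs. The result is a stable matrix in $\Sigma(A)$ with $O(m)$ non-zero entries.

**All orders.** The matrix just constructed has order at most $Cm$ for an absolute constant $C$. Given a large $n$, take the largest $m\equiv1\pmod4$ with $Cm\le n$, and add a diagonal block $-I$ to reach order $n$. For the finitely many remaining $n$, take $A=-I$ and adjust the constants. ∎

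## 6 Minimal sign patterns and locked matrices

*Proof of Theorem 1.* We apply Carathéodory's elimination argument to the Lyapunov equation. Let $A$ be stable, and let $\Pi$ be the positive definite matrix with $A^{\mathsf T}\Pi+\Pi A=-I$. The linear map $X\mapsto X^{\mathsf T}\Pi+\Pi X$ takes values in the symmetric matrices. If $\operatorname{nz}(A)>n(n+1)/2$, it therefore annihilates some non-zero $X\in\Sigma(A)$.

Every matrix $A+tX$ satisfies the same Lyapunov equation and is thus stable. Replacing $X$ by $-X$ if necessary, increase $t$ from zero until a further entry first vanishes. Repeat until at most $n(n+1)/2$ non-zero entries remain. ∎

*Proof of Theorem 3.* A stable matrix $A'$ whose sign pattern is minimally potentially stable is locked. Otherwise, follow a stable path in $\Sigma(A')$ until an entry first vanishes. This gives a stable $A''\preceq A'$ with fewer non-zero entries, contradicting minimality. The first number in the theorem is thus at most the second, and Theorem 1 bounds the second by $n(n+1)/2$.

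For the lower bound, take $A$ from Theorem 2, and choose a stable $A'\preceq A$ with as few non-zero entries as possible. Its sign pattern is minimally potentially stable, and $\operatorname{nz}(A')\ge c_1n^2$. ∎

Irreducible examples follow. The graph of a minimally potentially stable pattern has no edge between different strongly connected components, since such edges do not affect the eigenvalues. Each component is itself minimally potentially stable. In the pattern just obtained, some component has at least $c_1n$ non-zero entries per row on average. Its order $n'$ is thus at least $c_1n$, and it has at least $c_1n'^2$ non-zero entries. Hence the lower bound of Theorem 3 holds for irreducible patterns of infinitely many orders.

Finally, every stable matrix in a minimally stable sparse matrix space has full support in that space and is locked. Such a space therefore has dimension at most $n(n+1)/2$. We do not know whether its dimension can be superlinear. Property 2 of Theorem 2 shows that freedom to change signs can reduce the number of links needed from quadratic to linear.
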